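\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Identification Condition}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hC}{\widehat{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{\bf A Short Proof of the Convergence Rate in the Factor-augmented Smoothing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factor-augmented smoothing model of Gao, Shang and Yang describes $n$ curves, each observed at $p$ points, by a basis expansion, latent factors and noise. Their main theorem states that the estimated smoothing coefficients, projected off the factors, converge at rate $p^{-1/2}$. We give a one-page proof from two exact matrix identities, two moment computations and Weyl's inequality. It needs no preliminary consistency theorem, no rate for the estimated loadings and no random matrix theory. The proof also isolates the bias due to the roughness penalty, which the original argument underestimates. We thus obtain the rate under weaker assumptions on the data, together with a necessary and sufficient condition on the tuning parameter. Under a normalization that identifies the coefficients, consistency and asymptotic normality follow from the same identities.
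\end{abstract}

\section{Introduction}

Functional data arrive as noisy values on a grid, and the first task is usually to recover the curves. Penalized basis smoothing is the standard tool \citep[see, e.g.,][]{RS05}, and factor models provide another \citep[e.g.,][]{HJ20}. \citet{GSY21}, hereafter GSY, combine the two in the factor-augmented smoothing model
\[
Y_{ij}=\sum_{k=1}^K c^0_{ik}\phi_k(u_j)+a_j^{0\top}f_i+\epsilon_{ji},
\qquad i=1,\dots,n,\quad j=1,\dots,p.
\]
They estimate the coefficient matrix $C^0$ and the loading matrix $A^0$ jointly by penalized least squares. Let $M_F$ project onto the orthogonal complement of the columns of $F=(f_1,\dots,f_n)^\top$. Their main result, Theorem~2, asserts that
\begin{equation}\label{eq:rate}
\frac{1}{\sqrt n}\big\|(C^0-\hC)M_F\big\|=O_p\Big(\frac1{\sqrt p}\Big)
\qquad\text{when } p/n\to\rho\in(0,\infty).
\end{equation}
All our references and comments concern the arXiv version. We have not examined the proofs in the journal version \citep{GSY24}.

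The proof in GSY, the only one we know, follows the pattern of \citet{B09}. It establishes consistency, expands $\hA$ around a rotation of $A^0$ in eight terms, and tracks each term through the normal equation. It draws on a consistency theorem, a proposition and ten lemmas. We replace these by two observations.
\begin{enumerate}
\item The term that GSY expand is $\Phi^\top M_{\hA}A^0F^\top$, where $\Phi$ is the basis matrix. If the normal equation is first multiplied on the right by $M_F$, this term is exactly zero, whatever $\hA$ may be.
\item The remaining noise term does not require $\hA$ to be close to $A^0$. Only the part of $\hA$ outside the joint span of $\Phi$ and $A^0$ matters, and the singular value decomposition gives that part explicitly.
\end{enumerate}

The ingredients have precedents. Closest is \citet{BNX22}, who study multivariate regression with hidden variables. They show that the coefficient matrix is not identified, and they identify its projection by applying the analogue of $M_F$ to the model equation. Projection on both sides of a panel regression is used by \citet{BG20}. Both papers analyze multi-step estimators built on estimated projections, whereas we apply the true projection to the normal equation of the joint estimator. \citet{BN20} shorten proofs for pure factor models by using the singular value decomposition and the Frobenius norm of the error Gram matrix. We use both devices; the Gram matrix bound also appears in GSY. The normalization in our consistency theorem comes from surrogate variable analysis \citep{LSWZ17}.

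The statement in GSY needs two repairs. First, their identification assumption cannot be satisfied, so we keep only a weaker consequence of it. Second, their condition $\alpha=o(p)$ on the tuning parameter does not imply \eqref{eq:rate}. Within that range we prove \eqref{eq:rate} in every case in which it is true, and in particular whenever $\alpha=O(\sqrt p)$.

Section~\ref{se:mot} gives two examples that explain the form of the results. Section~\ref{se:model} defines the model and the estimator, Section~\ref{se:asym} states the assumptions and theorems, and Section~\ref{se:conc} concludes. The proofs are in the appendices, starting with the complete proof of the main theorem.

\section{Motivation}\label{se:mot}

\subsection{Coefficients along the factors}\label{se:ident}

For any $K\times r$ matrix $\Gamma$, where $r$ is the number of factors,
\[
\Phi C^0+A^0F^\top=\Phi(C^0+\Gamma F^\top)+(A^0-\Phi\Gamma)F^\top .
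\]
Without a normalization, the data therefore determine neither $C^0$ nor the span of $A^0$. The substitution does leave two objects unchanged: the projection $C^0M_F$ and the joint span of $\Phi$ and $A^0$. Our proof works with these two objects.

\subsection{A penalty that dominates the noise}\label{se:ex}

Let $K=r=1$ and let $n=p\ge4$ be even. Take $\phi_1(u)=\sqrt2\cos(2\pi u)$ on $[0,1]$, $u_j=j/p$, $c^0_{i1}=a^0_j=1$, $f_i=(-1)^i$, and standard normal errors. This design is as favorable as possible: $\Phi^\top\Phi=p$, $\Phi^\top A^0=0$ and $C^0F=0$. The roughness of $\phi_1$ is $R=(2\pi)^4$.

The penalty produces a bias of at least $\alpha R/(p+\alpha R)$ in each coefficient. For $\alpha=p^{3/4}=o(p)$, Theorem~\ref{th:1} and Proposition~\ref{pro} below show that the left side of \eqref{eq:rate} has exact order $p^{-1/4}$. The proof in GSY misses this because it treats $\alpha RC^0/p$ as bounded in norm, although $\|C^0\|$ grows like $\sqrt n$.

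\section{Model specification and estimation}\label{se:model}

\subsection{Model statement}

In matrix form the model is
\begin{equation}\label{eq:model}
Y=\Phi C^0+A^0F^\top+E .
\end{equation}
Here $Y$ and $E=(\epsilon_{ji})$ are $p\times n$, the known matrix $\Phi=(\phi_k(u_j))$ is $p\times K$, and $C^0$ is $K\times n$. The matrices $A^0$ and $F$ are $p\times r$ and $n\times r$, with rows $a_j^{0\top}$ and $f_i^\top$. The integers $K$ and $r$ are fixed. Throughout we assume part (ii) of the identification condition of GSY.

\begin{condition}\label{id}
As $n,p\to\infty$, the matrices $A^{0\top}A^0/p$ and $F^\top F/n$ converge in probability to positive definite limits.
\end{condition}

For a matrix $X$, we write $\|X\|$ for the Frobenius norm, $\|X\|_2$ for the spectral norm and $s_r(X)$ for the $r$th largest singular value. The orthogonal projection onto the column space $\col(X)$ is $P_X$, and $M_X=I-P_X$. The symbol $\preceq$ denotes the positive semidefinite order.

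\subsection{Estimation}

Let $R$ be the fixed positive semidefinite matrix with entries $\int\phi_k''\phi_l''$, and let $\alpha\ge0$. The criterion of GSY is
\begin{equation}\label{eq:obj}
\|M_A(Y-\Phi C)\|^2+\alpha\tr(C^\top RC),\qquad A^\top A/p=I_r .
\end{equation}
Minimizing over each argument in turn gives their estimating equations:
\begin{gather}
(\Phi^\top M_{\hA}\Phi+\alpha R)\,\hC=\Phi^\top M_{\hA}Y, \label{eq:normal}\\
\col(\hA)\text{ is spanned by $r$ leading left singular vectors of } Z=Y-\Phi\hC. \label{eq:pca}
\end{gather}
From now on, $(\hC,\hA)$ is any solution of \eqref{eq:normal}--\eqref{eq:pca}. Every minimizer of \eqref{eq:obj} is such a solution.

\begin{remark}
One global minimizer can be computed without iteration. Let $H=\Phi(\Phi^\top\Phi+\alpha R)^{-1}\Phi^\top$, and let $V$ contain $r$ leading orthonormal eigenvectors of $Y^\top(I-H)Y$. By Proposition~\ref{pro} in Appendix~B, the criterion is minimized by
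\begin{equation}\label{eq:explicit}
\hC=(\Phi^\top\Phi+\alpha R)^{-1}\Phi^\top YM_V,\qquad \col(\hA)=\col(YV).
\end{equation}
\end{remark}

\section{Asymptotic theory}\label{se:asym}

\subsection{Assumptions}

Put $Q(A)=\Phi^\top M_A\Phi/p$. A stochastic bound on an inverse includes the assertion that the inverse exists with probability tending to one, and we work on that event.

\begin{assumption}\label{as:1}
The functions $\phi_1,\dots,\phi_K$ are bounded.
\end{assumption}

\begin{assumption}\label{as:2}
$\|C^0\|=O_p(\sqrt n)$.
\end{assumption}

These two assumptions follow from Assumptions 1 and 2 of GSY.

\begin{assumption}\label{as:3}
(i) $Q(A^0)^{-1}=O_p(1)$; \ (ii) $Q(\hA)^{-1}=O_p(1)$.
\end{assumption}

Assumption 3 of GSY requires the matrices
\[
D_i(A)=(1-h_i)\,Q(A),\qquad h_i=f_i^\top(F^\top F/n)^{-1}f_i,
\]
to be uniformly positive definite over a class of loadings, and their proofs apply it to both $A^0$ and $\hA$. (Their display (13) has a transpose in place of the inverse used in their appendix.) Since $D_i(A)\preceq Q(A)$, our assumption is weaker. It has to be: the $h_i$ have average $r$, so for $r\ge1$ the $D_i(A)$ cannot all be positive definite.

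Part (ii) can also be derived. By Proposition~\ref{pro}, the other assumptions imply it for every minimizer of \eqref{eq:obj} with $\|\hC\|=O_p(\sqrt n)$. This covers \eqref{eq:explicit}, and it covers all minimizers when $\alpha R$ is positive definite. Remark~\ref{re:need} shows that some restriction on the minimizer is otherwise unavoidable.

\begin{assumption}\label{as:4}
The $\epsilon_{ji}$ are i.i.d.\ with mean zero, variance $\sigma^2$ and $\mathbb E\epsilon_{ji}^4\le\mu$ for a constant $\mu$. The matrix $E$ is independent of $(A^0,F)$.
\end{assumption}

This corresponds to Assumptions 5 and 6 of GSY, with four moments in place of eight. Their Assumption 4, on moments of the factors and loadings, is not needed for the rate. Our last assumption is their Assumption 7.

\begin{assumption}\label{as:5}
$\alpha=o(p)$.
\end{assumption}

\subsection{Asymptotic properties}

We begin with the rate, since consistency will be deduced from it. Define
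\[
\delta=\frac1{\sqrt n}+\frac1{\sqrt p},\qquad
B=\alpha(\Phi^\top M_{\hA}\Phi+\alpha R)^{-1}RC^0 .
\]
The matrix $B$ is the usual ridge shrinkage.

\begin{theorem}\label{th:1}
Let Assumptions \ref{as:1}--\ref{as:4} hold and let $n,p\to\infty$.
\begin{enumerate}
\item[(i)] For any $\alpha\ge0$,
\[
\frac1{\sqrt n}\big\|(\hC-C^0+B)M_F\big\|=O_p(\delta),
\qquad \frac1{\sqrt n}\|B\|=O_p\Big(\frac\alpha p\Big).
\]
\item[(ii)] If also $p/n\to\rho\in(0,\infty)$ and Assumption~\ref{as:5} holds, then
\[
\frac1{\sqrt n}\big\|(C^0-\hC)M_F\big\|=O_p\Big(\frac1{\sqrt p}\Big)
\]
if and only if $\alpha\|RC^0M_F\|=O_p(\sqrt{np})$. In particular, this rate holds whenever $\alpha=O(\sqrt p)$.
\end{enumerate}
\end{theorem}

Part (ii) is Theorem 2 of GSY with the exact condition on the penalty. The threshold $\sqrt p$ is the familiar one for ridge regression without factors \citep{KF00}. Part (i) places no restriction on the ratio $p/n$.

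The other two limit theorems of GSY concern quantities that change under the substitution in Section~\ref{se:ident}, so they need a normalization. We use $C^0F/n\to0$ in probability. This holds, for example, if the coefficients are bounded and the $f_i$ are centered, uncorrelated, of bounded variance and independent of $C^0$.

\begin{theorem}\label{th:2}
Let Assumptions \ref{as:1}, \ref{as:2}, \ref{as:3}(i), \ref{as:4} and \ref{as:5} hold, and let $\|C^0F\|=o_p(n)$. As $n,p\to\infty$, the estimator \eqref{eq:explicit} satisfies
\[
\frac1{\sqrt n}\|\hC-C^0\|=o_p(1),\qquad \|P_{\hA}-P_{A^0}\|=o_p(1).
\]
\end{theorem}

\begin{theorem}\label{th:3}
Let Assumptions \ref{as:1}--\ref{as:5} hold, with $\sigma>0$, $\sup_j\mathbb E\|a_j^0\|^4=O(1)$ and $p/n\to\rho\in(0,\infty)$. Suppose that $\|P_{\hA}-P_{A^0}\|=o_p(1)$, as in Theorem~\ref{th:2}. For any nonrandom $b\in\mathbb R^n$ such that $M_Fb\ne0$ with probability tending to one,
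\[
\frac{\sqrt p}{\sigma\|M_Fb\|}\,Q(A^0)^{1/2}\,(\hC-C^0+B)M_Fb\ \overset{d}{\to}\ \mathcal N(0,I_K).
\]
\end{theorem}

\begin{remark}
Suppose that $Q(A^0)\to Q_0$ and $\sigma^2Q(A^0)\|M_Fb\|^2/n\to L$ in probability, with nonrandom limits. Then $\sqrt{p/n}\,(\hC-C^0+B)M_Fb$ converges to $\mathcal N(0,Q_0^{-1}LQ_0^{-1})$, the limit in Theorem 3 of GSY. The term $B$ may be dropped when $\alpha\|RC^0M_Fb\|=o_p(\sqrt{np})$. No Lindeberg condition has to be assumed.
\end{remark}

\section{Conclusion and future work}\label{se:conc}

The projection $M_F$ in the theorem of GSY removes the factor term exactly if it is applied at the start of the argument. What remains is a ridge regression whose noise term is bounded by elementary means. The errors enter the proof of the rate only through the first two bounds in \eqref{eq:bounds} below, so it extends to dependent errors that satisfy those bounds. We have not treated smoothing splines with a knot at every observation, for which $K>p$ and $Q(A)$ is singular.

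\subsection*{Appendix A}

This appendix proves the three theorems. The proof of Theorem~\ref{th:1} uses no other result of this paper. Appendix~B describes the minimizers of the criterion, and Appendix~C contains a lemma for Theorem~\ref{th:3}.

\subsubsection*{Proof of Theorem \ref{th:1}}

\begin{proof}
\emph{Step 1: removing the factors.}
Since $F^\top M_F=0$, we have $YM_F=(\Phi C^0+E)M_F$. Multiplying \eqref{eq:normal} on the right by $M_F$ therefore gives
\begin{equation}\label{eq:id1}
(\Phi^\top M_{\hA}\Phi+\alpha R)(\hC-C^0+B)M_F=\Phi^\top M_{\hA}EM_F .
\end{equation}
The first factor on the left is at least $pQ(\hA)$, so its inverse is $O_p(1/p)$. With Assumption~\ref{as:2}, this proves the bound on $B$. It also reduces (i) to
\begin{equation}\label{eq:goal}
\|\Phi^\top M_{\hA}E\|=O_p(p\sqrt n\,\delta).
\end{equation}

\emph{Step 2: three bounds that do not involve the estimator.}
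Let $P$ project onto the joint column space of $\Phi$ and $A^0$, and let $\tau=s_r(M_\Phi Y)$. Then
\begin{equation}\label{eq:bounds}
\|PE\|=O_p(\sqrt n),\qquad \|E\|_2^2=O_p(np\,\delta),\qquad \tau^{-1}=O_p\big((np)^{-1/2}\big).
\end{equation}
The first bound holds because $P$ is independent of $E$, so that $\mathbb E\|PE\|^2\le n\sigma^2(K+r)$. For the second, the off-diagonal entries of $E^\top E$ have second moment $p\sigma^4$, and the diagonal entries have second moment at most $p^2\mu$. Hence
\[
\mathbb E\|E\|_2^4\le\mathbb E\|E^\top E\|^2\le\mu(n^2p+np^2)\le\mu(np\,\delta)^2 .
\]
For the third, evaluate the Gram determinant of $(\Phi,A)/\sqrt p$ by each of its two Schur complements:
\begin{equation}\label{eq:det}
\det(A^\top A/p)\,\det Q(A)=\det(\Phi^\top\Phi/p)\,\det(A^\top M_\Phi A/p).
\end{equation}
At $A=A^0$ all four matrices are $O_p(1)$, and the two on the left have $O_p(1)$ inverses. Thus $(A^{0\top}M_\Phi A^0/p)^{-1}=O_p(1)$. Weyl's inequality, applied to $M_\Phi Y=M_\Phi A^0F^\top+M_\Phi E$, gives
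\[
\tau\ge s_r(M_\Phi A^0)\,s_r(F)-\|E\|_2 .
\]
The product has exact order $\sqrt{np}$ in probability and $\|E\|_2=o_p(\sqrt{np})$, which proves \eqref{eq:bounds}.

\emph{Step 3: the noise term.}
By \eqref{eq:pca}, there are matrices $U$ and $V$, each with $r$ orthonormal columns, such that
\begin{equation}\label{eq:svd}
P_{\hA}=UU^\top,\qquad ZV=US,\qquad Z^\top U=VS,
\end{equation}
where $S$ is the diagonal matrix of the $r$ largest singular values of $Z$. Since $s_r(Z)\ge s_r(M_\Phi Z)=\tau$, we have $\|S^{-1}\|_2\le1/\tau$. Since $(I-P)Z=(I-P)E$, we have $(I-P)U=(I-P)EVS^{-1}$. Now write $E=PE+(I-P)E$ and use $\Phi^\top(I-P)=0$ to get
\begin{equation}\label{eq:id2}
\Phi^\top M_{\hA}E=\Phi^\top M_{\hA}PE-\Phi^\top US^{-1}V^\top E^\top(I-P)E .
\end{equation}
As $\|\Phi\|=O(\sqrt p)$, it follows from \eqref{eq:bounds} that
\[
\|\Phi^\top M_{\hA}E\|\le\|\Phi\|\Big(\|PE\|+\frac{\|E\|_2^2}{\tau}\Big)=O_p(p\sqrt n\,\delta).
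\]
This is \eqref{eq:goal}, and (i) is proved.

In (ii), $\delta=O(p^{-1/2})$, so by (i) the stated rate is equivalent to $\|BM_F\|=O_p(\sqrt{n/p})$. The matrix $Q(\hA)+\alpha R/p$ and its inverse are both $O_p(1)$. Hence $\|BM_F\|$ has the same order as $\alpha\|RC^0M_F\|/p$, which gives the equivalence. The last assertion follows from Assumption~\ref{as:2}.
\end{proof}

\begin{remark}
Steps 2 and 3 can be traded for a result from random matrix theory, in the manner of \citet{MW15}. Under Assumption~\ref{as:4}, the inequality of \citet{L05} gives $\mathbb E\|E\|_2\le c\mu^{1/4}(\sqrt n+\sqrt p)$ with a universal constant $c$. Then \eqref{eq:goal} follows at once from $\|\Phi^\top M_{\hA}E\|\le\|\Phi\|\,\|E\|_2$. This variant uses neither \eqref{eq:pca} nor Identification Condition~\ref{id}. It therefore extends Theorem~\ref{th:1} to weak factors, and to any pair satisfying \eqref{eq:normal} and Assumption~\ref{as:3}(ii).
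\end{remark}

\subsubsection*{Proof of Theorem \ref{th:2}}

\begin{proof}
Write $\Delta=\hC-C^0$. For any estimator satisfying Assumptions \ref{as:1}--\ref{as:5}, Theorem~\ref{th:1}(i) gives $\|\Delta M_F\|=o_p(\sqrt n)$. Hence $ZM_F=EM_F-\Phi\Delta M_F$ has spectral norm $o_p(\sqrt{np})$. By \eqref{eq:svd} and \eqref{eq:bounds},
\begin{equation}\label{eq:V}
\|M_FV\|=\|M_FZ^\top US^{-1}\|=o_p(1).
\end{equation}

By Proposition~\ref{pro}, the estimator \eqref{eq:explicit} satisfies Assumption~\ref{as:3}(ii) and $\|\hC\|=O_p(\sqrt n)$. The proof of that proposition shows that the matrices $V$ in \eqref{eq:explicit} and \eqref{eq:svd} have the same span, so $\hC=\hC M_V$. Also $\|M_VP_F\|^2=r-\tr(P_VP_F)=\|M_FV\|^2$. Therefore
\[
\|\Delta P_F\|\le\|\hC\|\,\|M_FV\|+\|C^0F\|/s_r(F)=o_p(\sqrt n),
\]
and so $\|\Delta\|=o_p(\sqrt n)$. Finally,
\[
\|P_{\hA}-P_{A^0}\|=\sqrt2\,\|M_{A^0}U\|=\sqrt2\,\|M_{A^0}(E-\Phi\Delta)VS^{-1}\|=o_p(1).\qedhere
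\]
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:3}}

\begin{proof}
Let $v=M_Fb/\|M_Fb\|$, and multiply \eqref{eq:id2} on the right by $v/\sqrt p$.

In the first term, $\|PEv\|=O_p(1)$ by Lemma~\ref{le}(i), so replacing $M_{\hA}$ by $M_{A^0}$ costs $o_p(1)$. Moreover $\Phi^\top M_{A^0}P=\Phi^\top M_{A^0}$. The second term is $o_p(1)$, because $\|S^{-1}\|_2=O_p(1/p)$ and
\[
\|V^\top E^\top(I-P)Ev\|\le\|P_FE^\top Ev\|+\|M_FV\|\,\|E^\top Ev\|+\|PE\|\,\|PEv\|=o_p(p)
\]
by Lemma~\ref{le}(i), \eqref{eq:bounds} and \eqref{eq:V}. Thus \eqref{eq:id1} yields
\[
\big(Q(\hA)+\alpha R/p\big)\sqrt p\,(\hC-C^0+B)v=\frac1{\sqrt p}\Phi^\top M_{A^0}Ev+o_p(1).
\]
The first factor on the left is $Q(A^0)+o_p(1)$, and Lemma~\ref{le}(ii) finishes the proof.
\end{proof}

\subsection*{Appendix B}

The following proposition verifies Assumption~\ref{as:3}(ii) from conditions on the model. Its first part is the profiling argument of reduced-rank regression \citep{I75}, applied with a ridge penalty.

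\begin{proposition}\label{pro}
Let Assumptions \ref{as:1}, \ref{as:2}, \ref{as:3}(i), \ref{as:4} and \ref{as:5} hold, and let $n,p\to\infty$.
\begin{enumerate}
\item[(i)] With probability tending to one, the minimizers of \eqref{eq:obj} are exactly the pairs with
\[
\hC=(\Phi^\top\Phi+\alpha R)^{-1}\Phi^\top YM_V+\Gamma V^\top,\qquad \col(\hA)=\col(YV-\Phi\Gamma),
\]
where $V$ contains $r$ leading orthonormal eigenvectors of $Y^\top(I-H)Y$ and $\Gamma$ is a $K\times r$ matrix with $\alpha R\Gamma=0$.
\item[(ii)] Every minimizer with $\|\hC\|=O_p(\sqrt n)$ satisfies Assumption~\ref{as:3}(ii). This bound on $\hC$ holds when $\Gamma=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bounds \eqref{eq:bounds} did not use Assumption~\ref{as:3}(ii), so they are available. We also have $\|Y\|=O_p(\sqrt{np})$, and $(\Phi^\top\Phi/p)^{-1}=O(1)$ because $Q(A^0)\preceq\Phi^\top\Phi/p$. We work on the event $\tau>0$, on which every matrix $Y-\Phi C$ has rank at least $r$.

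(i) Fix $C$. By the Eckart--Young theorem, the minimum of $\|M_A(Y-\Phi C)\|^2$ over $A$ equals the minimum of $\|(Y-\Phi C)M_V\|^2$ over $n\times r$ matrices $V$ with orthonormal columns. The minimizers span leading left and right singular subspaces, which correspond through $\col(A)=\col((Y-\Phi C)V)$. We may thus minimize
\[
\|YM_V-\Phi CM_V\|^2+\alpha\|R^{1/2}CM_V\|^2+\alpha\|R^{1/2}CV\|^2
\]
over $(C,V)$. For fixed $V$, the components $CM_V$ and $\Gamma=CV$ vary independently. The last term is minimal exactly when $\alpha R\Gamma=0$. The first two terms form a ridge regression, with solution $CM_V=(\Phi^\top\Phi+\alpha R)^{-1}\Phi^\top YM_V$ and minimum $\tr[M_VY^\top(I-H)Y]$. This trace is smallest exactly when $V$ spans a leading eigenspace of $Y^\top(I-H)Y$.

(ii) Rotate the columns of $V$ so that \eqref{eq:svd} holds. Put $W=\Phi(\Phi^\top\Phi)^{-1/2}$ and $T=\alpha(\Phi^\top\Phi)^{-1/2}R(\Phi^\top\Phi)^{-1/2}$. Then $P_\Phi-H=W[I-(I+T)^{-1}]W^\top$, so
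\[
M_\Phi\preceq I-H\preceq M_\Phi+\|T\|_2I,\qquad \|T\|_2=O(\alpha/p)=o(1).
\]
The left inequality shows that the $r$ leading eigenvalues of $Y^\top(I-H)Y$ are at least $\tau^2$. The right inequality then gives, with probability tending to one,
\[
SU^\top M_\Phi US=V^\top Y^\top M_\Phi YV\succeq\big(\tau^2-\|T\|_2\|Y\|^2\big)I_r\succeq\tfrac12\tau^2I_r .
\]
If $\|\hC\|=O_p(\sqrt n)$, then $\|S\|_2\le\|Z\|=O_p(\sqrt{np})$, and so $(U^\top M_\Phi U)^{-1}=O_p(1)$. Identity \eqref{eq:det} at $A=\sqrt p\,U$ now gives $Q(\hA)^{-1}=O_p(1)$. Finally, if $\Gamma=0$, then $\|\hC\|\le O(1/p)\|\Phi\|\,\|Y\|=O_p(\sqrt n)$.
\end{proof}

\begin{remark}\label{re:need}
If $\alpha R$ is singular, the component $\Gamma V^\top M_F$ of $\hC M_F$ can be made arbitrarily large without changing the criterion, unless $\col(V)=\col(F)$ exactly. In general, therefore, no rate holds for an unrestricted choice of minimizer.
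\end{remark}

\subsection*{Appendix C}

\begin{lemma}\label{le}
Under the assumptions of Theorem~\ref{th:3}, with $v=M_Fb/\|M_Fb\|$,
\begin{enumerate}
\item[(i)] $\|PEv\|=O_p(1)$, \ $\|P_FE^\top Ev\|=O_p(\sqrt p)$ \ and \ $\|E^\top Ev\|=O_p(p)$;
\item[(ii)] $\sigma^{-1}\big(pQ(A^0)\big)^{-1/2}\Phi^\top M_{A^0}Ev\overset{d}{\to}\mathcal N(0,I_K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $(A^0,F)$.

(i) The vector $Ev$ has mean zero and covariance $\sigma^2I_p$, so $\mathbb E\|PEv\|^2\le\sigma^2(K+r)$. For a unit vector $x$ and a row $e^\top$ of $E$, expanding the fourth power gives $\mathbb E(e^\top x)^4\le3\mu$. Hence $x^\top E^\top Ev$ is a sum of $p$ independent terms with mean $\sigma^2x^\top v$ and, by the Cauchy--Schwarz inequality, variance at most $3\mu$. Thus
\[
\mathbb E(x^\top E^\top Ev)^2\le p^2\sigma^4(x^\top v)^2+3\mu p .
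\]
Summing over an orthonormal basis of $\col(F)$, which is orthogonal to $v$, gives $\mathbb E\|P_FE^\top Ev\|^2\le3\mu rp$. Summing over an orthonormal basis of $\mathbb R^n$ gives $\mathbb E\|E^\top Ev\|^2\le p^2\sigma^4+3\mu np$.

(ii) Let $\omega_j$ be the $j$th column of $\Phi^\top M_{A^0}$. The vector in question is
\[
\sum_{j=1}^p\sum_{i=1}^n\sigma^{-1}\big(pQ(A^0)\big)^{-1/2}\omega_jv_i\epsilon_{ji},
\]
a sum of conditionally independent centered vectors with total covariance $I_K$. The rows of $\Phi$ are bounded and $\Phi^\top A^0(A^{0\top}A^0)^{-1}=O_p(1)$, so $\|\omega_j\|\le O_p(1)(1+\|a_j^0\|)$ uniformly in $j$. The fourth moments of the summands therefore add up to at most
\[
O_p(p^{-2})\sum_j\|\omega_j\|^4\sum_iv_i^4=O_p(1/p).
\]
By Lyapunov's theorem, the conditional characteristic function converges in probability to that of $\mathcal N(0,I_K)$. Bounded convergence removes the conditioning.
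\end{proof}

\end{document}
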